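\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\setlist[enumerate]{label={\rm(\alph*)}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Wp}{W_{++}}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}\newcommand{\bq}{\bm{q}}\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}\newcommand{\bb}{\bm{b}}\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}\newcommand{\bd}{\bm{\delta}}\newcommand{\bt}{\bm{\tau}}
\newcommand{\bo}{\bm{0}}

\title{An axiomatic characterization of closer target setting in variable returns DEA with production trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
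\maketitle

\begin{abstract}
Hori and Sekitani resolved the boundary problem of the Russell graph measure (RGM) by means of two devices: closest targets, and production trade-offs under which every weakly efficient point is strongly efficient.
We prove that these two devices together are equivalent to two axioms that mention neither.
The first is continuity in the data.
The second is the essential property of Farrell's decomposition: a unit whose target maximizes profit has no allocative inefficiency.
The setting is variable returns to scale with fixed trade-offs and all non-negative data with nonzero outputs.
Targets are strongly efficient and dominate the assessed unit, and profit efficiency depends on the other units only through maximal profit.
Without continuity in the data, a decomposition whose targets exhaust no input exists if and only if every variable can be traded into one common output.
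In that case one linear program per unit gives a strongly monotonic measure, and the trade-offs can be chosen so that they create no free lunch.
Without trade-offs, no measure has the essential property.
Finally, among measures that satisfy both axioms with one normalized profit index for all eligible trade-offs, the rescaled max RGM is the smallest and the hyperbolic measure is the largest.
\end{abstract}

\section{Introduction}

Data envelopment analysis (DEA)~\cite{BCC,CCR} builds a production possibility set (PPS) from observed decision making units (DMUs) and gives each DMU a score and a target.
Many rules for doing so are in use, and the axiomatic literature asks which of them can be justified.

Farrell~\cite{Farrell} justified his radial score by a decomposition.
Economic efficiency splits into a technical part, removed by moving to the target, and an allocative part, which remains because the target does not suit the prices.
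The radial target may be dominated, however.
F\"are and Lovell~\cite{FL} therefore asked for indication and strong monotonicity, which led to the Russell graph measure (RGM)~\cite{FGL} and the slacks-based measure~\cite{Tone}.
These measures have strongly efficient targets, but their decompositions are defective.
Aparicio, Zof\'io and Pastor~\cite{AZP} showed that the usual decompositions for the Russell, slacks-based and weighted additive measures can report allocative inefficiency although the target maximizes profit.
They called the absence of this defect the \emph{essential property}.

The closer target setting approach~\cite{ARS,Briec} has a different motivation, namely that a nearby target is easier to reach.
On the conventional PPS it violates monotonicity~\cite{Ando}, and so it is often applied to an extended PPS~\cite{AP,SZ}.
Hori and Sekitani~\cite{HS} used it to resolve the boundary problem of Levkoff et al.~\cite{LRS}, which is the failure of the RGM at zero data.
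They maximize the Russell objective over the efficient frontier, and they assume production trade-offs under which the weakly and strongly efficient frontiers coincide.
We call the latter condition the \emph{frontier assumption}.
Their max RGM satisfies indication and strong monotonicity, and its targets exhaust no input, although their PPS may allow free lunch.
This leaves open whether closest targets and the frontier assumption are merely convenient, or are required by some principle of efficiency measurement.

This study shows that Farrell's decomposition is such a principle.
We work under variable returns to scale with fixed trade-offs, and we let the data range over all non-negative observations with nonzero outputs.
Targets must be strongly efficient and must dominate the assessed DMU.
Profit efficiency may be any strictly decreasing function of forgone profit that equals one when no profit is forgone.
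This function may depend on the DMU and on the prices, but not otherwise on the data.
Our results are as follows.
\begin{itemize}
\item A measure is continuous in the data and has the essential property if and only if the frontier assumption holds and the measure is a closer target measure, that is, the maximum over the efficient frontier of a continuous, strictly decreasing function of the slacks.
There is an equivalent set of axioms without prices (Theorem~\ref{thm:main}).
\item Without continuity in the data, the essential property still requires a \emph{numeraire}, a variable into which all others can be traded.
Hence it is unattainable on the conventional PPS.
It is attainable with targets that exhaust no input exactly when some output is a numeraire (Theorems~\ref{thm:imposs} and~\ref{thm:num}).
This weaker condition suffices for indication and strong monotonicity at zero data.
Unlike the frontier assumption, it can be met without ever creating free lunch (Theorem~\ref{thm:lunch}).
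\item Suppose that one profit index serves all trade-offs satisfying the frontier assumption, and that it reduces to Farrell's ratio when only one variable has a price.
Then every measure satisfying the two axioms lies between the rescaled max RGM and the hyperbolic measure.
Single-variable targets force the former, and continuous targets force the latter (Theorem~\ref{thm:extreme}).
\end{itemize}

The closest earlier study of decompositions is~\cite{AZP}, which tests particular measures with particular normalizations; see also~\cite{PAZ}.
Duality between profit and directional or H\"older distance functions is well known~\cite{BL,CCF}, and the sufficiency part of our characterization extends it.
Aparicio et al.~\cite{APSV} gave a decomposition for least distances to the strongly efficient frontier.
Our main contribution is necessity, over all measures and all profit indices of the above kind.
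Earlier axiomatic characterizations concern indices that minimize a performance function over dominating points~\cite{CHK,HK} and path-based measures~\cite{CM}.
We know of none for closer target measures.

Section~\ref{sec:prelim} gives notation, three lemmas and the axioms.
Section~\ref{sec:models} recalls the measures of interest, and Section~\ref{sec:char} proves the characterization.
Section~\ref{sec:num} treats numeraires and free lunch.
Section~\ref{sec:extreme} locates the max RGM within the class.
Section~\ref{sec:example} works through an example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

There are $m\ge1$ inputs and $s\ge1$ outputs, and $d:=m+s$.
We write an activity $(\bx,\by)$ as $\bz=(-\bx,\by)\in\bbR^d$, so that more is better in every coordinate.
Variables $k\le m$ are inputs and variables $k>m$ are outputs.
Let
\[
Z:=\{(-\bx,\by)\mid \bx\ge\bo,\ \by\ge\bo,\ \by\ne\bo\}.
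\]
A \emph{data set} is any $D=(\bz_1,\dots,\bz_n)\in Z^n$ with $n\ge1$.
In contrast to~\cite{HS}, observations with $\bx=\bo$ are admitted.
Trade-offs can put such vectors into the PPS in any case, and some data sets in our proofs contain them.
Prices are row vectors.
The $k$th unit vector $\be_k$ and the all-ones vector $\bm1$ are used as rows or columns.
A strict inequality between vectors holds in every coordinate, and a vector is \emph{positive} if it is $>\bo$.

Fix trade-off directions $\bm r_t=(-\bm r^-_t,\bm r^+_t)$, $t=1,\dots,K$, in the sense of Podinovski~\cite{Pod}, where $K=0$ is allowed.
Define the mutually polar polyhedral cones
\[
C:=\operatorname{cone}\{\bm r_1,\dots,\bm r_K\}-\bbR^d_+,\qquad
W:=\{\bw\ge\bo\mid \bw\bm r_t\le0,\ t=1,\dots,K\}.
\]
The set $\Wp:=\{\bp\in W\mid\bp>\bo\}$ consists of the positive prices at which no trade-off is profitable.
We assume throughout that $\Wp\ne\emptyset$.
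A data set generates
\[
P(D):=\operatorname{conv}D+C,\qquad T(D):=P(D)\cap Z,
\]
and $\cT$ is the class of all PPSs $T(D)$.
For $\bw\in W$ and $T=T(D)$, the maximal profit is
\[
\Pi_T(\bw):=\max_{\bz\in T}\bw\bz=\max_{\bz\in P(D)}\bw\bz=\max_j\bw\bz_j .
\]
The polyhedron $P=P(D)$ is defined by finitely many of the inequalities $\bw\bz\le\Pi_T(\bw)$, $\bw\in W\setminus\{\bo\}$.
In particular, it is determined by $T$.

For a set $X$, the strongly efficient frontier $\partial^s(X)$ consists of the $\bz\in X$ such that no other $\bz'\in X$ satisfies $\bz'\ge\bz$.
The weakly efficient frontier $\partial^w(X)$ consists of the $\bz\in X$ such that no $\bz'\in X$ satisfies $\bz'>\bz$.
Our standing assumption is equivalent to $\partial^s(P)\neq\emptyset$ \cite[Lemma~5.1]{HS}.
The \emph{frontier assumption} is $\partial^s(P)=\partial^w(P)$.

We call variable $k$ a \emph{numeraire} if every $\bw\in W$ with $w_k>0$ is positive.
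The first lemma interprets this notion and shows that the frontier assumption concerns the trade-offs alone.
The ``if'' part of (b) is \cite[Theorem~5.1]{HS}.

\begin{lemma}\label{lem:num}
\leavevmode
\begin{enumerate}
\item Variable $k$ is a numeraire if and only if there is $\epsilon>0$ such that $\epsilon\be_k-\be_j\in C$ for all $j$.
\item For any data set, the frontier assumption holds if and only if every variable is a numeraire, that is, $\Wp=W\setminus\{\bo\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By polarity, the condition says that $w_j\ge\epsilon w_k$ for all $\bw\in W$ and all $j$.
This makes $k$ a numeraire.
Conversely, if $k$ is a numeraire, then for small $\epsilon$ these inequalities hold on the finitely many generators of $W$.

(b) A weakly efficient point lies on the boundary of $P$, so it maximizes some $\bw\in W\setminus\{\bo\}$.
If $\bw$ is positive, the point is strongly efficient.
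Conversely, let $\ba\in W\setminus\{\bo\}$ have $a_k=0$, and let $\bz$ maximize $\ba$ over $P$.
Then $\bz-\be_k\in\partial^w(P)\setminus\partial^s(P)$.
\end{proof}

Fix an assessed vector $\bz=(-\bx,\by)\in T$.
The following objects depend on $\bz$, which we omit from the notation:
\begin{align*}
\Delta&:=\{\bd\ge\bo\mid\delta_i\le x_i,\ i=1,\dots,m\},&
\Delta^*&:=\{\bd\in\Delta\mid\delta_k=0\text{ unless $k$ is a numeraire}\},\\
S_T&:=\{\bd\in\Delta\mid\bz+\bd\in T\},&
M_T&:=\{\bd\in\Delta\mid\bz+\bd\in\partial^s(T)\}.
\end{align*}
Thus $S_T$ is the set of feasible slack vectors and $M_T$ is the set of its maximal elements.
The \emph{forgone profit} is $G_T(\bw):=\Pi_T(\bw)-\bw\bz\ge0$.
We say that $\bw\in W$ \emph{supports} $\bd\in S_T$ if $\bw\bd=G_T(\bw)$.
Non-negative combinations of supporting prices are supporting, and a slack vector supported by a positive price belongs to $M_T$.

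A \emph{system} is a finite list of pairs $(\bw^l,g_l)\in(W\setminus\{\bo\})\times\bbR_+$, $l=1,\dots,L$, with $\sum_l\bw^l>\bo$.
It defines the polytope
\[
B(\bg):=\{\bd\in\Delta\mid\bw^l\bd\le g_l,\ l=1,\dots,L\}.
\]
The system \emph{describes} $T$ if $S_T=B(\bg)$ and $G_T(\bw^l)\le g_l$ for all $l$.
In that case $\bw^l$ supports every $\bd\in S_T$ at which its inequality is tight.
Every $T\in\cT$ containing $\bz$ has a description: take the inequalities of $P$ together with $(\bp,G_T(\bp))$ for any chosen $\bp\in\Wp$.

\begin{lemma}\label{lem:support}
Let a system describe $T$.
\begin{enumerate}
\item If $\bd\in M_T$ and $\delta_i<x_i$ for all $i\le m$, then some $\bp\in\Wp$ supports $\bd$.
\item If some output is a numeraire, then $M_T=\bigcup_{l:\,\bw^l>\bo}\{\bd\in S_T\mid\bw^l\bd=g_l\}$.
\item If $\bd\in\Delta^*$ and $\bp\bd\ge G_T(\bp)$ for some $\bp\in\Wp$, then $\lambda\bd\in M_T$ for some $\lambda\in[0,1]$.
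\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bd\in M_T$, and let $k$ be an output, or an input with $\delta_k<x_k$.
Then $\bd+\epsilon\be_k\in\Delta\setminus S_T$ for all small $\epsilon>0$, so some inequality with $w^l_k>0$ is tight at $\bd$.
In (a) this holds for every $k$, and the sum of the tight $\bw^l$ is the required price.
Taking for $k$ a numeraire output gives the inclusion $\subseteq$ in (b).
The other inclusion was noted above.

For (c), take the largest $\lambda\in[0,1]$ with $\lambda\bd\in S_T$.
If $\lambda=1$, then $\bp$ supports $\bd$.
Otherwise some inequality with $\bw^l\bd>0$ is tight at $\lambda\bd$.
Since $\bd\in\Delta^*$, we have $w^l_k>0$ for a numeraire $k$, and so $\bw^l>\bo$.
\end{proof}

The next lemma realizes any system by a data set.
The \emph{test PPS} $T[\bg]$ of a system is the PPS generated by the vertices of $\bz+B(\bg)$.
For the system with the single pair $(\bp,g)$, $\bp\in\Wp$, we denote it by $T_{\bp,g}$.

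\begin{lemma}\label{lem:test}
The test PPS contains $\bz$, is described by its system, and satisfies
\begin{equation}\label{eq:testgap}
G_{T[\bg]}(\bw)=\max\{\bw\bd\mid\bd\in B(\bg)\}\qquad(\bw\in W).
\end{equation}
For fixed $\bw^1,\dots,\bw^L$, it is generated by a data set of fixed size that depends continuously on $\bg\in\bbR^L_+$.
For $T_{\bp,g}$, this data set is jointly continuous in $(\bp,g)$.
\end{lemma}
\begin{proof}
The convex hull of the data is $\bz+B(\bg)\subseteq Z$.
This gives~\eqref{eq:testgap} and $\bo\in B(\bg)\subseteq S_{T[\bg]}$.
By~\eqref{eq:testgap}, $G_{T[\bg]}(\bw^l)\le g_l$, which gives $S_{T[\bg]}\subseteq B(\bg)$.

For $\bm\xi\in\bbR^d$, define $\bm\rho=\bm\rho(\bm\xi,\bg)$ successively for $k=1,\dots,d$ by
\[
\rho_k:=\min\Bigl\{\max\{\xi_k,0\},\ x_k,\ \min_{l:\,w^l_k>0}\frac{g_l-\sum_{j<k}w^l_j\rho_j}{w^l_k}\Bigr\},
\]
where the term $x_k$ is omitted for $k>m$.
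This map is continuous, takes values in $B(\bg)$, and fixes every $\bm\xi\in B(\bg)$.
Each set $J$ of $d$ linearly independent inequalities of $B(\bg)$, including those of $\Delta$, has a basic solution $\bm\xi_J(\bg)$, which is affine in $\bg$.
The points $\bm\rho(\bm\xi_J(\bg),\bg)$ lie in $B(\bg)$ and include all its vertices.
Adding $\bz$ to them gives the required data set.
For a single pair $(\bp,g)$ with $\bp>\bo$, the family of sets $J$ does not depend on $\bp$, and both $\bm\xi_J$ and $\bm\rho$ are jointly continuous.
\end{proof}

An \emph{efficiency measure} assigns a score $F(\bz;T)\in[0,1]$ to every $T\in\cT$ and $\bz\in T$.
A \emph{target rule} assigns a point $\bt(\bz;T)\in\partial^s(T)$ with $\bt(\bz;T)\ge\bz$.
No relation between the two is presupposed.
A \emph{profit index} is a real function $E(\bz,\bp,g)$ on $Z\times\Wp\times\bbR_+$ that is strictly decreasing in $g$ and has $E(\bz,\bp,0)=1$.
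The profit efficiency of $\bz$ at prices $\bp$ is $E(\bz,\bp,G_T(\bp))$.
We consider the following axioms, each required for all PPSs in $\cT$ and all assessed vectors.
\begin{description}
\item[Indication (I):] $F(\bz;T)=1$ if and only if $\bz\in\partial^s(T)$.
\item[Strong monotonicity (SM):] If $\bz,\bz'\in T$, $\bz\le\bz'$ and $\bz\ne\bz'$, then $F(\bz;T)<F(\bz';T)$.
\item[Technology monotonicity (TM):] If $\bz\in T\subseteq T'$, then $F(\bz;T')\le F(\bz;T)$.
\item[Continuity in the data (C):] For each $\bz\in Z$ and each $n$, the score of $\bz$ in the PPS generated by $(\bz,\bz_1,\dots,\bz_n)$ is continuous in $(\bz_1,\dots,\bz_n)\in Z^n$.
\item[Essential property (EP):] There is a profit index $E$ such that
\begin{equation}\label{eq:EP}
F(\bz;T)=E(\bz,\bp,G_T(\bp))\quad\text{whenever $\bp\in\Wp$ and $\bp\bt(\bz;T)=\Pi_T(\bp)$.}
\end{equation}
\item[Farrell decomposition (FD):] There is a profit index $E$, continuous in $(\bp,g)$, that satisfies~\eqref{eq:EP} and
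\begin{equation}\label{eq:mahler}
E(\bz,\bp,G_T(\bp))\le F(\bz;T)\quad\text{for all }\bp\in\Wp.
\end{equation}
\item[Entry (EN):] Let $\bz\in T\subseteq T'$.
If $\bt(\bz;T)\in\partial^s(T')$, then $F(\bz;T')=F(\bz;T)$.
If $S_T\cap M_{T'}=\emptyset$, then $F(\bz;T')<F(\bz;T)$.
\item[Positive inputs (PI):] Every input that is positive in $\bz$ is positive in $\bt(\bz;T)$.
\end{description}
Axiom (EN) describes the effect of new DMUs.
The score is unchanged if the target stays efficient, and it falls if every former improvement is now dominated.
The first half resembles the independence of undominating alternatives of Thomson and Myerson~\cite{TM} in bargaining theory.
Axiom (PI) is the conclusion of \cite[Theorem~4.1]{HS}.

\section{Russell Graph Measures and Farrell's Decomposition}\label{sec:models}

Decompositions in the literature usually have the form
\begin{equation}\label{eq:nerlove}
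G_T(\bp)/\nu(\bz,\bp)=I(\bz;T)+\text{allocative inefficiency},
\end{equation}
where $I\ge0$ is a technical inefficiency and $\nu>0$ is a normalization factor~\cite{CCF,PAZ}.
They are covered by taking $F=1/(1+I)$ and $E=1/(1+g/\nu)$.
Inequality~\eqref{eq:mahler} then says that allocative inefficiency is non-negative, and~\eqref{eq:EP} says that it vanishes when the target maximizes profit.
Our one restriction is that two technologies with the same maximal profit give a DMU the same profit efficiency.
Some such restriction is needed.
If $\nu$ could depend freely on both $\bz$ and $T$, it could be adjusted to fit any positive score.

The RGM~\cite{FGL} minimizes $\frac1d(\sum_i\theta_i+\sum_r1/\phi_r)$ over the input contractions $\theta_i\in[0,1]$ and output expansions $\phi_r\ge1$ that lead to $\partial^s(T)$.
The max RGM $\hat F$ of~\cite{HS,SZ} maximizes the same function.
To state its closed form, define for $\lambda\ge0$ the single-factor efficiencies (cf.\ Kopp~\cite{Kopp})
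\[
\kappa_k(\lambda):=
\begin{cases}
\max\{0,1-\lambda/x_k\}&\text{if $k\le m$ and $z_k\ne0$},\\
z_k/(z_k+\lambda)&\text{if $k>m$ and $z_k\ne0$},\\
0&\text{if $z_k=0$}.
\end{cases}
\]
Under the frontier assumption, \cite[Theorem~4.3]{HS} states that the rescaled max RGM $F^R:=d\hat F-(d-1)$ is
\begin{equation}\label{eq:FR}
F^R(\bz;T)=\max_k\kappa_k(\lambda_k),\qquad\lambda_k:=\max\{\lambda\mid\bz+\lambda\be_k\in P\}.
\end{equation}
We shall compare it with the hyperbolic measure~\cite{FGL},
\[
F^H(\bz;T):=\min\{\alpha>0\mid(-\alpha\bx,\by/\alpha)\in T\}.
\]

We now define the general class.
An \emph{objective} is a family of functions $f(\bz,\cdot):\Delta^*\to[0,1]$, $\bz\in Z$, each continuous and strictly decreasing in every coordinate, with $f(\bz,\bo)=1$.
Thus $1-f$ measures the effort of an improvement.
It need not be a norm.
If some output is a numeraire, the \emph{closer target measure} of $f$ is
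\begin{equation}\label{eq:closest}
F_f(\bz;T):=\max\{f(\bz,\bd)\mid\bd\in\Delta^*,\ \bz+\bd\in\partial^s(T)\}.
\end{equation}
The feasible set is compact by Lemma~\ref{lem:support}(b).
It is nonempty by Lemma~\ref{lem:support}(c), applied to a large increase of a numeraire output.
Under the frontier assumption $\Delta^*=\Delta$, so the maximum runs over all strongly efficient points that dominate $\bz$.

\section{Characterization of Closer Target Measures}\label{sec:char}

We first show that (FD) characterizes closer target measures when some output is a numeraire.
We then show that (C) and (EP) imply both the frontier assumption and (FD).
In the proofs $\bz$ is fixed, and we write $F(T)$, $E(\bp,g)$, $f(\bd)$ and $\bd_T:=\bt(\bz;T)-\bz$.

\begin{lemma}\label{lem:value}
Assume that some output is a numeraire and that \emph{(EP)} holds with index $E$.
For every system describing $T$, there is $l$ such that
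\begin{equation}\label{eq:value}
\bw^l>\bo,\qquad\bw^l\bd_T=g_l,\qquad F(T)=E(\bw^l,g_l).
\end{equation}
In particular, $E(\bp,g)=F(T_{\bp,g})$, and \emph{(I)} holds.
If~\eqref{eq:mahler} also holds, then
\begin{equation}\label{eq:dual}
F(T)=\max_{\bp\in\Wp}E(\bp,G_T(\bp)),
\end{equation}
and \emph{(TM)} holds.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:support}(b) gives a positive $\bw^l$ that is tight at $\bd_T$.
It supports $\bd_T$, so~\eqref{eq:EP} gives~\eqref{eq:value}.
The score is one exactly when $g_l=0$, that is, when $\bd_T=\bo$.
This is (I).
Formula~\eqref{eq:dual} follows from~\eqref{eq:mahler} and~\eqref{eq:value}.
It implies (TM), because $G_T\le G_{T'}$ for $T\subseteq T'$.
\end{proof}

\begin{theorem}\label{thm:rep}
Assume that some output is a numeraire.
A measure $F$ satisfies \emph{(FD)} with some target rule if and only if $F=F_f$ for some objective $f$.
Given \emph{(FD)} with index $E$, one may take the quasi-concave objective
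\begin{equation}\label{eq:f}
f(\bz,\bd)=\inf_{\bp\in\Wp}E(\bz,\bp,\bp\bd).
\end{equation}
For this $f$, the smallest face of $P$ containing $\bt(\bz;T)$ also contains $\bz+\bd$ for an optimal solution $\bd$ of~\eqref{eq:closest}.
\end{theorem}
\begin{proof}
Let $r$ be a numeraire output.

\textbf{The ``if'' part:}
Let $\bd_T$ be any optimal solution of~\eqref{eq:closest}, and put
\begin{equation}\label{eq:E}
E(\bp,g):=\max\{f(\bd)\mid\bd\in\Delta^*,\ \bp\bd=g\}.
\end{equation}
The feasible set is compact and contains $(g/p_r)\be_r$.
We have $E(\bp,0)=1$, and scaling down a maximizer shows that $E$ is strictly decreasing in $g$.

As a correspondence in $(\bp,g)$, the feasible set is locally bounded and has a closed graph.
It is also lower hemicontinuous.
Indeed, let $\bp\bd=g$ and let $(\bp',g')$ tend to $(\bp,g)$.
Use $\bd+(g'-\bp'\bd)\be_r/p'_r$ if $\bp'\bd\le g'$, and $(g'/\bp'\bd)\bd$ otherwise.
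These points are feasible for $(\bp',g')$ and tend to $\bd$.
By the maximum theorem, $E$ is continuous.

If $\bd\in\Delta^*$ and $\bp\bd=G_T(\bp)$, then Lemma~\ref{lem:support}(c) gives $f(\bd)\le f(\lambda\bd)\le F_f(T)$.
This proves~\eqref{eq:mahler}.
If $\bp$ supports $\bd_T$, then $\bd_T$ is feasible in~\eqref{eq:E} for $g=G_T(\bp)$, which proves~\eqref{eq:EP}.

\textbf{The ``only if'' part:}
Define $f$ by~\eqref{eq:f}, at first on all of $\Delta$.
Every $\bd\in M_T$ is supported by some $\bq\in\Wp$, and hence
\begin{equation}\label{eq:upper}
f(\bd)\le E(\bq,G_T(\bq))\le F(T)\qquad(\bd\in M_T).
\end{equation}

\emph{Step 1: the bound is attained.}
Let $\bp\in\Wp$ support $\bd_T$, and put $\alpha:=F(T)=E(\bp,G_T(\bp))$.
Consider the compact set $A:=\{\bd\in S_T\mid\bp\bd=G_T(\bp)\}\subseteq M_T$ and its closed subsets
\[
A_{\bq}:=\{\bd\in A\mid E(\bq,\bq\bd)\ge\alpha\},\qquad\bq\in\Wp.
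\]
We claim that any finitely many of them, say for $\bq^1,\dots,\bq^J$, have a common point.
If $E(\bq^j,g)\ge\alpha$ for all $g$, then $A_{\bq^j}=A$ and we may discard $\bq^j$.
For each remaining $j$, continuity gives $h_j\ge0$ with $E(\bq^j,h_j)=\alpha$.

Append the pairs $(\bq^j,h_j)$ to a description of $T$, and let $T'$ be the test PPS of the enlarged system.
Every pair $(\bw,g)$ of this system with $\bw>\bo$ has $E(\bw,g)\le\alpha$.
For the old pairs this follows from~\eqref{eq:mahler}, and for the new ones it holds by construction.
Thus $F(T')\le\alpha$ by~\eqref{eq:value}.
Applying~\eqref{eq:mahler} to $T'$ yields
\[
E(\bp,G_{T'}(\bp))\le\alpha=E(\bp,G_T(\bp)),
\]
and so $G_{T'}(\bp)\ge G_T(\bp)$.
By~\eqref{eq:testgap}, there is $\bd\in S_T$ with $\bp\bd\ge G_T(\bp)$ and $\bq^j\bd\le h_j$ for all $j$.
This proves the claim.

By compactness, some $\bd\in A$ lies in every $A_{\bq}$, so that $f(\bd)\ge\alpha$.
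With~\eqref{eq:upper}, we obtain
\begin{equation}\label{eq:maxM}
F(T)=\max\{f(\bd)\mid\bd\in M_T\}.
\end{equation}
We may choose for $\bp$ the sum of the normals of the inequalities of $P$ that are tight at the target.
This sum is positive, because one of these normals has a positive $r$th entry.
It exposes the smallest face of $P$ containing the target, so that face contains $\bz+\bd$ for a maximizer $\bd$.

\emph{Step 2: maximizers change only numeraires.}
Let $\bd$ attain~\eqref{eq:maxM}, and put $g:=G_T(\bp)$, so that $f(\bd)=E(\bp,g)$.
If $k$ is not a numeraire, there is $\ba\in W\setminus\Wp$ with $a_k>0$.
Consider the test PPS of the system $(\ba,0),(\bp,g)$.
By~\eqref{eq:value}, its target is tight for $\bp$, and it is trivially tight for $\ba$.
Hence~\eqref{eq:EP} gives $E(\bp+\lambda\ba,g)=E(\bp,g)$ for all $\lambda\ge0$.
It follows that
\[
E(\bp+\lambda\ba,(\bp+\lambda\ba)\bd)\ge f(\bd)=E(\bp+\lambda\ba,g).
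\]
Thus $(\bp+\lambda\ba)\bd\le g$ for all $\lambda\ge0$, which forces $\delta_k=0$.
So $\bd\in\Delta^*$, and $F$ is given by~\eqref{eq:closest}.

\emph{Step 3: the restriction of $f$ to $\Delta^*$ is an objective.}
Applying the last conclusion to $T_{\bp,g}$ shows that $E$ and $f$ satisfy~\eqref{eq:E}.
Hence $E(\bp,g)$ is unchanged when $(\bp,g)$ is multiplied by a positive number, and it depends on $\bp$ only through the prices of numeraires.
Take finitely many generators of $W$, and let $V\subseteq\Wp$ be the convex hull of the positive ones.
The other generators vanish on all numeraires.
Every $\bp\in\Wp$ therefore agrees on the numeraires with a positive multiple of a point of $V$.
Consequently,
\[
f(\bd)=\min_{\bp\in V}E(\bp,\bp\bd)\qquad(\bd\in\Delta^*).
\]
Since $V$ is compact, this function is continuous and strictly decreasing.
It is quasi-concave as a minimum of quasi-concave functions.
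Finally, $f(\bo)=1$, and $f$ takes values in $[0,1]$ because $E(\bp,g)=F(T_{\bp,g})$.
\end{proof}

Formulas~\eqref{eq:f} and~\eqref{eq:E} have the form of the classical duality between direct and indirect utility.
That duality needs a convexity hypothesis, whereas here Step~1 obtains it from the axioms.
The dual form also reduces strong monotonicity to a check on one inequality at a time.

\begin{corollary}\label{cor:SM}
Assume that some output is a numeraire and that \emph{(FD)} holds with index $E$.
Then \emph{(SM)} holds if and only if, for all $\bp\in\Wp$ and $\pi\in\bbR$, the function $\bz\mapsto E(\bz,\bp,\pi-\bp\bz)$ is strictly increasing on $\{\bz\in Z\mid\bp\bz\le\pi\}$.
\end{corollary}
\begin{proof}
Sufficiency follows from~\eqref{eq:dual}.
For necessity, let $\bz\le\bz'$ belong to the stated set, and build $T_{\bp,\pi-\bp\bz}$ at $\bz$.
This PPS contains $\bz'$.
The targets of both vectors dominate $\bz$, so both earn the maximal profit $\pi$.
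By~\eqref{eq:EP}, the two scores are the two values of the function.
\end{proof}

The next lemma uses the perturbation behind the conflict between indication and continuity of Russell and Schworm~\cite{RS}.

\begin{lemma}\label{lem:FA}
If a measure satisfies \emph{(C)} and either \emph{(I)} or \emph{(EP)}, then the frontier assumption holds.
\end{lemma}
\begin{proof}
Otherwise there are $\ba\in W$ and indices $j,k$ with $a_j>0=a_k$.
Fix $\bp\in\Wp$, a vector $\bz$ with positive inputs and outputs, and $\lambda>0$ with $\lambda p_k<\min_{i\le m}p_ix_i$.
For small $\epsilon\ge0$, let $T_\epsilon$ be generated by $\bz$ and $\bz+\lambda\be_k-\epsilon\be_j$.

If $\epsilon>0$, then $\bz$ maximizes the price $\ba+\eta\bp\in\Wp$ for small $\eta>0$.
Either axiom gives $F(T_\epsilon)=1$.
In $T_0$ the vector $\bz$ is dominated.
Its target satisfies $\bp\bd_{T_0}\le\lambda p_k$, so it has positive inputs and is supported by a price in $\Wp$, by Lemma~\ref{lem:support}(a).
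Either axiom now gives $F(T_0)<1$, which contradicts (C).
\end{proof}

Axiom (EP) says nothing about prices that do not support the target.
Under (C), however, it controls them too.

\begin{lemma}\label{lem:mahler}
If \emph{(C)} and \emph{(EP)} hold, then \emph{(FD)} holds with the same index and target rule.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:FA}, $\Wp=W\setminus\{\bo\}$.
The index $E(\bp,g)=F(T_{\bp,g})$ is continuous by Lemma~\ref{lem:test} and (C).
To prove~\eqref{eq:mahler}, let $T$ be generated by $\bz_1,\dots,\bz_n$, and let $\bp\in\Wp$.
Take a description of $T$ with $(\bw^1,g_1)=(\bp,G_T(\bp))$, and put $\alpha_l:=E(\bw^l,g_l)$.

We first deform $T$ into the test PPS $T[\bg]$.
For $\mu\in[0,1]$, let $T^\mu$ be generated by the data of $T[\bg]$ and the points $\bz+\mu(\bz_j-\bz)$, $j=1,\dots,n$.
Then $T[\bg]=T^0\subseteq T^\mu\subseteq T^1=T$, so the same system describes every $T^\mu$.
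By~\eqref{eq:value}, the continuous function $\mu\mapsto F(T^\mu)$ takes values in $\{\alpha_1,\dots,\alpha_L\}$.
It is therefore constant, and $F(T)=F(T[\bg])$.

Next we move the first inequality toward $\bz$.
For $\lambda\in[0,1]$, let
\[
\varphi(\lambda):=F\bigl(T[(\lambda g_1,g_2,\dots,g_L)]\bigr).
\]
This function is continuous by Lemma~\ref{lem:test} and (C), and $\varphi(0)=1$.
Since $E(\bp,\lambda g_1)\in[\alpha_1,1]$, it follows from~\eqref{eq:value} that the range of $\varphi$ lies in $[\alpha_1,1]\cup\{\alpha_2,\dots,\alpha_L\}$.
The range is an interval containing $1$, so it lies in $[\alpha_1,1]$.
Hence $F(T)=\varphi(1)\ge\alpha_1=E(\bp,G_T(\bp))$.
\end{proof}

We can now prove the main result.
It assumes nothing about the trade-offs beyond $\Wp\ne\emptyset$.

\begin{theorem}\label{thm:main}
For an efficiency measure $F$ on $\cT$, the following statements are equivalent.
\begin{enumerate}
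\item $F$ satisfies \emph{(C)}, and it satisfies \emph{(EP)} with some target rule.
\item $F$ satisfies \emph{(C)} and \emph{(I)}, and it satisfies \emph{(EN)} with some target rule.
\item The frontier assumption holds, and there is an objective $f$ such that
\[
F(\bz;T)=\max\{f(\bz,\bz'-\bz)\mid\bz'\in\partial^s(T),\ \bz'\ge\bz\}\quad\text{for all $T\in\cT$ and $\bz\in T$.}
\]
\end{enumerate}
Such a measure also satisfies \emph{(FD)} and \emph{(TM)}.
\end{theorem}
\begin{proof}
\textbf{(a) implies (c):}
Apply Lemma~\ref{lem:FA}, Lemma~\ref{lem:mahler} and Theorem~\ref{thm:rep}.

\textbf{(c) implies (b):}
Let the target be any optimal solution.
Theorem~\ref{thm:rep} and Lemma~\ref{lem:value} give (FD) with the index~\eqref{eq:E}, as well as (I), (TM) and~\eqref{eq:dual}.
By homogeneity, the maximum in~\eqref{eq:dual} may be taken over $\{\bp\in W\mid\bp\bm1=1\}$, which is a compact subset of $\Wp$.
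Maximal profit is jointly continuous in prices and data, so (C) holds.

Let $\bz\in T\subseteq T'$.
If $\bd_T\in M_{T'}$, then $F(T')\ge f(\bd_T)=F(T)$, and (TM) gives equality.
Suppose that $S_T\cap M_{T'}=\emptyset$.
A price $\bp\in\Wp$ supporting $\bd_{T'}$ in $T'$ has $\bp\bd_{T'}\ge G_T(\bp)$.
By Lemma~\ref{lem:support}(c), $\lambda\bd_{T'}\in M_T$ for some $\lambda\in[0,1]$.
This vector differs from $\bd_{T'}$, because $\bd_{T'}\notin S_T$.
Hence $F(T)\ge f(\lambda\bd_{T'})>f(\bd_{T'})=F(T')$.

\textbf{(b) implies (a):}
The frontier assumption holds by Lemma~\ref{lem:FA}.
Define $E(\bp,g):=F(T_{\bp,g})$.
By (I), $E(\bp,0)=1$.
If $g<g'$, then $T_{\bp,g}\subseteq T_{\bp,g'}$, and all maximal slack vectors of the larger PPS satisfy $\bp\bd=g'$.
The second half of (EN) therefore gives $E(\bp,g')<E(\bp,g)$.

Let $\bp\in\Wp$ support $\bd_T$, and put $g:=G_T(\bp)$.
Let $T''$ be generated by the data of $T$ and of $T_{\bp,g}$ together.
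Then $G_{T''}(\bp)=g$.
The targets of $\bz$ in $T$ and in $T_{\bp,g}$ both maximize $\bp$ over $T''$, so both are strongly efficient in $T''$.
Using the first half of (EN) twice, we obtain $F(T)=F(T'')=F(T_{\bp,g})=E(\bp,g)$.
\end{proof}

\section{Numeraires and the Free Lunch Issue}\label{sec:num}

We now drop (C) and determine what the essential property alone demands of the trade-offs.

\begin{theorem}\label{thm:imposs}
If no variable is a numeraire, then no measure and target rule satisfy \emph{(EP)}, even if only data with positive inputs and outputs are considered.
This is the case when there are no trade-offs, and more generally when each trade-off involves only inputs or only outputs.
\end{theorem}
\begin{proof}
For every $k$, choose $\ba^k\in W\setminus\Wp$ with $a^k_k>0$.
Let $j\ge2$ be the first index with $\ba^1+\dots+\ba^j>\bo$.
Put $\ba:=\ba^1+\dots+\ba^{j-1}$ and $\bb:=\ba^j$.
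Both vectors have a zero entry, and $\ba+\bb>\bo$.

Fix $\bz$ with positive inputs and outputs, and $0<\gamma<\min_{i\le m}(a_i+b_i)x_i$.
Let $T_1$ be the test PPS of $(\ba,\gamma),(\bb,0)$, and let $T_2$ be that of $(\ba,0),(\bb,\gamma)$.
In both, every feasible slack vector has $\delta_i<x_i$ for $i\le m$, so the data are positive.
At a maximal slack vector the inequality of $\ba$ is tight, since otherwise a coordinate $k$ with $b_k=0$ could be increased.
Likewise the inequality of $\bb$ is tight.
Thus, for every $\lambda>0$, the price $\ba+\lambda\bb$ supports both targets, and (EP) gives
\[
F(T_1)=E(\ba+\lambda\bb,\gamma),\qquad F(T_2)=E(\ba+\lambda\bb,\lambda\gamma).
\]
For $\lambda=1$ the scores are equal, and for $\lambda=2$ they differ.
This is a contradiction.

If no trade-off links inputs with outputs, then $(\bm v,\bm u)\in\Wp$ implies that $(\bm v,\bo)$ and $(\bo,\bm u)$ belong to $W$.
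Hence there is no numeraire.
\end{proof}

The failure is not small.
Consider any decomposition~\eqref{eq:nerlove} with a non-negative allocative term and with $I>0$ at inefficient points.
At $\bp=\ba+\lambda\bb$, the PPS $T_1$ forces $\nu(\bz,\bp)\le\gamma/I(\bz;T_1)$.
The technical share of profit inefficiency in $T_2$ is then at most $I(\bz;T_2)/(\lambda I(\bz;T_1))$, which tends to zero as $\lambda\to\infty$.
Almost all inefficiency is reported as allocative, although the target maximizes profit.

\begin{theorem}\label{thm:num}
The following statements are equivalent.
\begin{enumerate}
\item Some measure and target rule satisfy \emph{(EP)} and \emph{(PI)}.
\item Some output is a numeraire.
\item Some measure and target rule satisfy \emph{(FD)}, \emph{(PI)}, \emph{(I)}, \emph{(SM)} and \emph{(TM)}.
\end{enumerate}
If $r$ is a numeraire output, then \emph{(c)} holds for the unit-invariant measure
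\begin{equation}\label{eq:FN}
F^N(\bz;T):=\frac{Y(\bz)}{Y(\bz)+\lambda_r},\qquad\lambda_r=\max\{\lambda\mid\bz+\lambda\be_r\in T\},
\end{equation}
with target $\bz+\lambda_r\be_r$.
Here $Y(\bz):=\sum_{k>m}\omega_kz_k$ and $\omega_k:=\min\{w_k\mid\bw\in W,\ w_r=1\}$.
\end{theorem}
\begin{proof}
Clearly (c) implies (a).

\textbf{(a) implies (b):}
Suppose that no output is a numeraire.
By Theorem~\ref{thm:imposs}, some input $i$ is one.
For each output $k$, choose $\ba^k\in W\setminus\Wp$ with $a^k_k>0$.
Each of these has $a^k_i=0$, so their sum $\ba$ is positive on all outputs and has $a_i=0$.
Fix $\bz$ with positive inputs and $\bp\in\Wp$, and take the test PPS of $(\ba,0),(\bp,\sum_{j\le m}p_jx_j)$.
Its feasible slack vectors form a box: $0\le\delta_j\le x_j$ for the inputs with $a_j=0$, and all other coordinates are zero.
The only maximal element has $\delta_i=x_i$, which contradicts (PI).

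\textbf{(b) implies (c):}
Each $\omega_k$ is attained at a positive vector, so $Y(\bz)>0$ on $Z$.
Some inequality of $P$ with $w_r>0$ is tight at $\bz+\lambda_r\be_r$, and its normal is positive.
Hence the target is strongly efficient, and $\lambda_r=\min_{\bp\in\Wp}G_T(\bp)/p_r$.
The minimum is attained exactly at the prices that support the target.
Thus (FD) holds with
\[
E(\bz,\bp,g)=\frac{Y(\bz)}{Y(\bz)+g/p_r}.
\]
Lemma~\ref{lem:value} gives (I) and (TM).
An improvement of $\bz$ lowers $\pi-\bp\bz$ strictly and does not lower $Y(\bz)$, so Corollary~\ref{cor:SM} gives (SM).
The target leaves inputs unchanged, which gives (PI).
Finally, if each variable $k$ is multiplied by $c_k>0$ in the data and in the trade-offs, then $Y(\bz)$ and $\lambda_r$ are both multiplied by $c_r$.
\end{proof}

Output $r$ is a numeraire if and only if the $d$ linear programs defining $\omega_1,\dots,\omega_d$ have positive values.
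These programs do not involve the data.
Once they are solved, \eqref{eq:FN} needs one linear program per DMU.
It applies even if the DMU produces none of output $r$.

A \emph{free lunch} is a point of the PPS with $\bx=\bo$.
Trade-offs are known to be capable of creating such points~\cite{PB}, and they do so in the application of~\cite{HS}.
The next theorem separates the two conditions on trade-offs in this respect.

\begin{theorem}\label{thm:lunch}
\leavevmode
\begin{enumerate}
\item Under the frontier assumption, some data set with positive inputs and outputs generates a free lunch.
In particular, this is so whenever some measure satisfies \emph{(C)} and \emph{(EP)}.
\item Fix an output $r$ and numbers $\epsilon_k>0$.
The $d-1$ trade-offs $\epsilon_k\be_r-\be_k$, $k\ne r$, make $r$ a numeraire and have $\Wp\neq\emptyset$.
They generate no free lunch from any data set whose input vectors are nonzero.
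\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:num}, $\epsilon\be_i-\be_d\in C$ for all $i\le m$ and some $\epsilon>0$.
Adding these $m$ vectors to the single observation with $\bx=\epsilon\bm1$ and $\by=(m+1)\bm1$ gives a free lunch.
The second statement follows from Lemma~\ref{lem:FA}.

(b) Here $W=\{\bw\ge\bo\mid w_k\ge\epsilon_kw_r,\ k\ne r\}$, which gives the first statement.
No vector of $C$ reduces an input.
Every point of the PPS therefore uses at least a convex combination of the observed input vectors, and this combination is nonzero.
\end{proof}

\section{Extremality of the Max Russell Graph Measure}\label{sec:extreme}

Theorem~\ref{thm:main} leaves the objective free.
We now fix the scale of the score and identify the two ends of the resulting class.
A profit index defined for all $\bp>\bo$ is \emph{normalized} if
\begin{equation}\label{eq:norm}
\lim_{\bp\to\be_k}E(\bz,\bp,g)=\kappa_k(g)\qquad\text{for all $\bz\in Z$, all $k$ and all $g>0$.}
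\end{equation}
That is, when only one variable has a price, profit efficiency is Farrell's cost or revenue ratio for that variable, truncated at zero.

For $\alpha\in(0,1]$, put $\beta_k(\alpha):=(1-\alpha)x_k$ for $k\le m$ and $\beta_k(\alpha):=(1/\alpha-1)z_k$ for $k>m$.
Let
\[
h^R_\alpha(\bp):=\max_kp_k\beta_k(\alpha),\qquad h^H_\alpha(\bp):=\sum_kp_k\beta_k(\alpha).
\]
Since $\by\ne\bo$, both functions decrease continuously and strictly from $\infty$ to $0$ as $\alpha$ runs through $(0,1]$.
Define $E^R(\bz,\bp,g)$ and $E^H(\bz,\bp,g)$ as the solutions $\alpha$ of $h^R_\alpha(\bp)=g$ and $h^H_\alpha(\bp)=g$, respectively.
These are continuous profit indices.
They are normalized, because $h^R_\alpha(\bp)$ and $h^H_\alpha(\bp)$ tend to $\beta_k(\alpha)$ as $\bp\to\be_k$.
Explicitly,
\begin{equation}\label{eq:ER}
E^R(\bz,\bp,g)=\max_k\kappa_k(g/p_k).
\end{equation}
Thus $E^R$ compares forgone profit with the largest cost item and the largest revenue item.

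\begin{lemma}\label{lem:two}
Under the frontier assumption, $F^R$ and $F^H$ satisfy \emph{(C)}, \emph{(SM)} and \emph{(FD)}, with indices $E^R$ and $E^H$, respectively.
The targets of $F^R$ can be chosen to change at most one variable, and those of $F^H$ to be continuous in the data.
\end{lemma}
\begin{proof}
In~\eqref{eq:FR} we have $\lambda_k=\min_{\bp\in\Wp}G_T(\bp)/p_k$.
Together with~\eqref{eq:ER}, this gives~\eqref{eq:mahler} for $F^R$.
Let $k$ attain the maximum in~\eqref{eq:FR}.
Since $\by\ne\bo$, we have $\kappa_k(\lambda_k)>0$.
Hence $\bz+\lambda_k\be_k$ lies in $Z$ and on the boundary of $P$, and we take it as the target.
If $\bp$ supports it, then $G_T(\bp)=p_k\lambda_k$, which gives~\eqref{eq:EP}.

For $\alpha=F^H(\bz;T)$, take the slack vector $(\beta_k(\alpha))_k$, which also leads to the boundary of $P$.
Then $h^H_\alpha(\bp)\le G_T(\bp)$, with equality at supporting prices.
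This is (FD).

Both measures satisfy (C) by Theorems~\ref{thm:rep} and~\ref{thm:main}, and so the hyperbolic target is continuous.
For fixed $\alpha$, the quantity $\bp\bz+h^H_\alpha(\bp)$ is a linear function of $\bz$ with positive coefficients, and $\bp\bz+h^R_\alpha(\bp)$ is a maximum of such functions.
The value of $\alpha$ at which either quantity equals a given $\pi$ is thus strictly increasing in $\bz$.
Corollary~\ref{cor:SM} gives (SM).
\end{proof}

Strong monotonicity of the max RGM is due to Hori and Sekitani \cite[Theorem~4.2]{HS}.
The lemma adds its decomposition and its continuity in the data.

\begin{theorem}\label{thm:extreme}
Let $E$ be a normalized profit index.
Suppose that, for every choice of trade-offs satisfying the frontier assumption, a measure $F$ and a target rule are given that satisfy \emph{(C)} and \emph{(EP)} with this same index $E$.
Then
\[
F^R(\bz;T)\le F(\bz;T)\le F^H(\bz;T)
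\]
for all such trade-offs, all $T\in\cT$ and all $\bz\in T$.
Moreover:
\begin{enumerate}
\item if all these target rules change at most one variable, then $F=F^R$;
\item if all these target rules are continuous in the data, in the sense of \emph{(C)}, then $F=F^H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\bz$ and $\alpha\in(0,1)$, write $\beta_k:=\beta_k(\alpha)$, and put
\[
h(\bp):=\sup\{g\ge0\mid E(\bp,g)\ge\alpha\}\qquad(\bp>\bo).
\]
Any finitely many positive prices generate a cone $W$ that satisfies the frontier assumption; the trade-offs are the generators of its polar cone.
By Lemma~\ref{lem:mahler} and the proof of Theorem~\ref{thm:rep}, $E$ is continuous on this cone and has the form~\eqref{eq:E}.
On the cone, therefore,
\[
h(\bp)=\sup\{\bp\bd\mid\bd\in\Delta,\ f(\bd)\ge\alpha\}.
\]
Since the finitely many prices were arbitrary, $h$ is positively homogeneous, nondecreasing and subadditive on all positive prices.

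We have $\kappa_k(g)>\alpha$ for $0<g<\beta_k$ and $\kappa_k(g)<\alpha$ for $g>\beta_k$.
By~\eqref{eq:norm}, $h(\bq)\to\beta_k$ as $\bq\to\be_k$.
For small $\epsilon>0$, write
\begin{equation}\label{eq:split}
\bp=\sum_k\bp^k,\qquad\bp^k:=(1-d\epsilon)p_k\be_k+\epsilon\bp>\bo.
\end{equation}
Then $\max_kh(\bp^k)\le h(\bp)\le\sum_kh(\bp^k)$, and $h(\bp^k)\to p_k\beta_k$ as $\epsilon\to0$.
Hence
\[
h^R_\alpha(\bp)\le h(\bp)\le h^H_\alpha(\bp).
\]
In particular, $h(\bp)$ is finite and $E(\bp,h(\bp))=\alpha$.
Since $\alpha$ is arbitrary, $E^R\le E\le E^H$.
Formula~\eqref{eq:dual} now gives the bounds on $F$.

For (a) and (b) we use the following observation.
Suppose that a system consists of $(\bp,h(\bp))$ and of pairs $(\bq,c)$ with $\bq>\bo$ and $c>h(\bq)$.
Take the cone $W$ generated by its prices.
Then the target in its test PPS $T$ satisfies
\begin{equation}\label{eq:tight}
\bp\bd_T=h(\bp).
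\end{equation}
Indeed, $F(T)\ge E(\bp,G_T(\bp))\ge\alpha$ by~\eqref{eq:mahler}, while $E(\bq,c)<\alpha$ for all other pairs.
So~\eqref{eq:value} can hold only for the first pair.

(a) Suppose that $h(\bp)>h^R_\alpha(\bp)$ for some $\bp$.
For each $k$, choose $c_k$ with $\beta_k<c_k<h(\bp)/p_k$.
Choose a positive $\bq^k$ with $q^k_k=1$, so close to $\be_k$ that $h(\bq^k)<c_k$.
Apply~\eqref{eq:tight} with the additional pairs $(\bq^k,c_k)$.
A target that changes only variable $k$ would have $\bq^k\bd_T=h(\bp)/p_k>c_k$, which is infeasible.
Thus $h=h^R_\alpha$ for every $\alpha$, and $F=F^R$.

(b) Suppose that $h(\bp+\bq)<c<h(\bp)+h(\bq)$ for some positive $\bp,\bq$ and some $c$.
Consider the systems $(\bp,g_1),(\bq,g_2),(\bp+\bq,c)$.
For $(g_1,g_2)=(h(\bp),h(\bq)+\epsilon)$ with $\epsilon>0$, the target satisfies $\bp\bd=h(\bp)$ by~\eqref{eq:tight}.
For $(g_1,g_2)=(h(\bp)+\epsilon,h(\bq))$, it satisfies $\bq\bd=h(\bq)$.
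By Lemma~\ref{lem:test} and continuity, the target for $\epsilon=0$ satisfies both equations.
This violates $(\bp+\bq)\bd\le c$.
Thus $h$ is additive, and~\eqref{eq:split} gives $h=h^H_\alpha$.
Hence $F=F^H$.
\end{proof}

\section{An Illustrative Example}\label{sec:example}

We use the three efficient DMUs $(x,y)=(1,4),(2,5),(5,6)$ from an example of~\cite{SZ}, with the trade-offs $(r^-,r^+)=(-1,-1)$ and $(3,1)$.
The admissible input and output prices satisfy $v\le u\le3v$, so the frontier assumption holds.
The polyhedron $P$ is given by $y-x\le3$ and $3y-x\le13$.
We assess the DMU $(9,4)$.

The RGM minimizes the convex function $(x'/9+4/y')/2$ over feasible improvements $(x',y')$.
Its unique target is $(2,5)$ and its score is $23/45$.
If a DMU $(3,6)$ enters, the target becomes $(3,6)$ and the score becomes $1/2$.
At prices $(v,u)=(1,1)$, both targets maximize profit, and the forgone profit is $8$ in both cases.
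No profit index can match both scores, so (EP) fails.
The old target is still efficient, so (EN) fails too.

For the original data, $F^R=\max\{1/9,\,6/11\}=6/11$, with target $(9,22/3)$.
Table~\ref{tab:ex} shows the decomposition given by~\eqref{eq:ER}.
The hyperbolic score is $(\sqrt{601}-13)/18$.
Every measure covered by Theorem~\ref{thm:extreme} therefore gives this DMU a score between $0.545$ and $0.640$.

\begin{table}[htb]
\centering
\caption{Decomposition of the profit efficiency of the DMU $(9,4)$}\label{tab:ex}
\begin{tabular}{cccccc}
\hline\hline
$(v,u)$&Target optimal&Forgone profit&$E^R$&Technical&Allocative\\\hline
$(1,1)$&no&$8$&$1/3$&$6/11$&$11/18$\\
$(1,2)$&no&$9$&$8/17$&$6/11$&$44/51$\\
$(1,3)$&yes&$10$&$6/11$&$6/11$&$1$\\
\hline\hline
\end{tabular}
\end{table}

This PPS contains the free lunch $(0,3)$.
If the trade-off $(-1,-1)$ is dropped, the frontier assumption fails, but the output remains a numeraire.
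Every point of the new PPS has $x\ge1$.
The measure~\eqref{eq:FN} gives the DMU $(9,4)$ the same score $6/11$ and the same target.

\section{Conclusions}\label{sec:concl}

Under variable returns to scale with fixed trade-offs, continuity in the data and the essential property are equivalent to closer target setting together with the frontier assumption.
The two modelling choices of~\cite{HS} thus follow from an economic requirement.
Under the normalization of Theorem~\ref{thm:extreme}, the rescaled max RGM is the most demanding measure of this kind, and the only one with single-variable targets.

The results also show what each requirement costs.
Given the essential property, continuity in the data forces trade-offs that create free lunch for some data.
If that continuity is given up, one numeraire output suffices for an exact decomposition, indication and strong monotonicity at zero data, with no free lunch.
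Without any numeraire, the essential property is incompatible with strongly efficient, dominating targets.

Our proofs vary the data while the trade-offs stay fixed, and they use targets that dominate the assessed DMU.
We have not treated constant returns to scale, trade-offs that are recomputed from each data set, or profit indices that depend on further sample statistics such as ranges.
Whether the characterization extends to these settings remains open.

\begin{thebibliography}{99}
\small
\bibitem{Ando} K.~Ando, A.~Kai, Y.~Maeda and K.~Sekitani. Least distance based inefficiency measures on the Pareto-efficient frontier in DEA. \emph{J. Oper. Res. Soc. Japan} 55 (2012), 73--91.
\bibitem{AP} J.~Aparicio and J.~T. Pastor. Closest targets and strong monotonicity on the strongly efficient frontier in DEA. \emph{Omega} 44 (2014), 51--57.
\bibitem{APSV} J.~Aparicio, J.~T. Pastor, J.~L. Sainz-Pardo and F.~Vidal. Estimating and decomposing overall inefficiency by determining the least distance to the strongly efficient frontier in data envelopment analysis. \emph{Operational Research} 20 (2020), 747--770.
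\bibitem{ARS} J.~Aparicio, J.~L. Ruiz and I.~Sirvent. Closest targets and minimum distance to the Pareto-efficient frontier in DEA. \emph{J. Prod. Anal.} 28 (2007), 209--218.
\bibitem{AZP} J.~Aparicio, J.~L. Zof\'io and J.~T. Pastor. Decomposing economic efficiency into technical and allocative components: an essential property. \emph{J. Optim. Theory Appl.} 197 (2023), 98--129.
\bibitem{BCC} R.~D. Banker, A.~Charnes and W.~W. Cooper. Some models for estimating technical and scale inefficiencies in data envelopment analysis. \emph{Management Sci.} 30 (1984), 1078--1092.
\bibitem{Briec} W.~Briec. H\"older distance function and measurement of technical efficiency. \emph{J. Prod. Anal.} 11 (1999), 111--131.
\bibitem{BL} W.~Briec and J.-B. Lesourd. Metric distance function and profit: some duality results. \emph{J. Optim. Theory Appl.} 101 (1999), 15--33.
\bibitem{CM} C.~P. Chambers and A.~D. Miller. Inefficiency measurement. \emph{Amer. Econ. J. Microeconomics} 6(2) (2014), 79--92.
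\bibitem{CCF} R.~G. Chambers, Y.~Chung and R.~F\"are. Profit, directional distance functions, and Nerlovian efficiency. \emph{J. Optim. Theory Appl.} 98 (1998), 351--364.
\bibitem{CCR} A.~Charnes, W.~W. Cooper and E.~Rhodes. Measuring the efficiency of decision making units. \emph{European J. Oper. Res.} 2 (1978), 429--444.
\bibitem{CHK} F.~Christensen, J.~L. Hougaard and H.~Keiding. An axiomatic characterization of efficiency indices. \emph{Econ. Lett.} 63 (1999), 33--37.
\bibitem{FGL} R.~F\"are, S.~Grosskopf and C.~A.~K. Lovell. \emph{The Measurement of Efficiency of Production}. Kluwer-Nijhoff, 1985.
\bibitem{FL} R.~F\"are and C.~A.~K. Lovell. Measuring the technical efficiency of production. \emph{J. Econ. Theory} 19 (1978), 150--162.
\bibitem{Farrell} M.~J. Farrell. The measurement of productive efficiency. \emph{J. Roy. Statist. Soc. Ser. A} 120 (1957), 253--290.
\bibitem{HS} A.~Hori and K.~Sekitani. A closer target setting approach to boundary problems with the Russell graph measure. arXiv:2605.05860, 2026.
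\bibitem{HK} J.~L. Hougaard and H.~Keiding. On the functional form of an efficiency index. \emph{J. Prod. Anal.} 9 (1998), 103--111.
\bibitem{Kopp} R.~J. Kopp. The measurement of productive efficiency: a reconsideration. \emph{Quart. J. Econ.} 96 (1981), 477--503.
\bibitem{LRS} S.~B. Levkoff, R.~R. Russell and W.~Schworm. Boundary problems with the ``Russell'' graph measure of technical efficiency: a refinement. \emph{J. Prod. Anal.} 37 (2012), 239--248.
\bibitem{PAZ} J.~T. Pastor, J.~Aparicio and J.~L. Zof\'io. \emph{Benchmarking Economic Efficiency: Technical and Allocative Fundamentals}. Springer, 2022.
\bibitem{Pod} V.~V. Podinovski. Production trade-offs and weight restrictions in data envelopment analysis. \emph{J. Oper. Res. Soc.} 55 (2004), 1311--1322.
\bibitem{PB} V.~V. Podinovski and T.~Bouzdine-Chameeva. Weight restrictions and free production in data envelopment analysis. \emph{Oper. Res.} 61 (2013), 426--437.
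\bibitem{RS} R.~R. Russell and W.~Schworm. Properties of inefficiency indexes on $\langle$input, output$\rangle$ space. \emph{J. Prod. Anal.} 36 (2011), 143--156.
\bibitem{SZ} K.~Sekitani and Y.~Zhao. Closest targets in Russell graph measure of strongly monotonic efficiency for an extended facet production possibility set. arXiv:2312.15422.
\bibitem{TM} W.~Thomson and R.~B. Myerson. Monotonicity and independence axioms. \emph{Internat. J. Game Theory} 9 (1980), 37--49.
\bibitem{Tone} K.~Tone. A slacks-based measure of efficiency in data envelopment analysis. \emph{European J. Oper. Res.} 130 (2001), 498--509.
\end{thebibliography}

\end{document}
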